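# A Sharp Link-by-Link Condition for the Convergence of Gaussian SPAWN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian sum-product algorithm over a wireless network (gSPAWN), in which each sensor estimates a local vector parameter and broadcasts one Gaussian belief per iteration. Leng, Tay, Quek and Shin proved convergence in mean under a spectral condition on the whole network. They verified that condition when all link matrices are diagonal in a common basis. We assign to each link a gain, which depends only on the three matrices of that link. We prove that gSPAWN converges in mean on every anchored network whose gains are at most one, with no commutativity assumption. The largest gain bounds the error from the first iteration onwards. The condition is exact: for every link, the gain equals the supremum of the spectral radius over all networks built from rotated copies of that link with arbitrary noise levels. We also obtain mean-square stability for general random regressors, and determine when the method is guaranteed to converge in non-line-of-sight localization.

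## I. Introduction

In network localization and clock synchronization, each sensor must estimate its own parameter from measurements made relative to its neighbors. The SPAWN method of Wymeersch, Lien and Win [2] suits such problems, because a sensor sends the same message to all its neighbors. Leng, Tay, Quek and Shin [1] analyzed its adaptive Gaussian version, gSPAWN.

Their mean convergence theorem [1, Theorem 2] assumes that a matrix $Q^{(\infty)}$ has spectral radius less than one. This matrix depends on the entire network and on the limits of all belief covariances. Their local substitute [1, Proposition 1] requires the matrices of all links to be diagonal in one orthonormal basis of the parameter space, a property that arbitrarily small perturbations can destroy. Their mean-square result for random regressors [1, Proposition 3] needs the same structure. They also give a numerical example in which the spectral condition fails.

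For scalar measurements, they refer to the analysis in [3]. Li and Wu [4] studied Gaussian SPAWN on higher-order graphical models; we have not been able to compare with their conditions in detail. More is known about standard Gaussian belief propagation, which sends a different message to each neighbor. Walk-summability is sufficient for its convergence [5], and a recent cone condition extends this to vector variables [6]. For linear Gaussian models, Du et al. [7] prove convergence of the information matrices and give a spectral criterion for the means. Marelli et al. [8] give a distributed test in terms of the limiting information matrices. The results of [5]–[8] concern a different recursion.

The difficulty with vector parameters is that a matrix-weighted average can lie outside the convex hull of the points being averaged [9]. Symmetric weights allow a quadratic Lyapunov function, as in matrix-weighted consensus [10]. The weights of gSPAWN are not symmetric, and they change at every iteration.

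This raises the question of which links can be combined safely, whatever the topology and the noise levels. For a link with measurement $Gs_i-Hs_j$ and noise covariance $C$, we show that the answer is governed by the *gain*
$$
\beta(G,H,C)=\sup_{\|y\|=1,\;Gy\ne0}\frac{\|H^*C^{-1}Gy\|}{y^*G^*C^{-1}Gy}. \tag{1}
$$
Our main result has two parts.

- If all gains are at most one and the network is anchored, then gSPAWN converges in mean from every initialization. The spectral radius of $Q^{(\infty)}$ is at most the largest gain (Theorem 2).
- For every triple $(G,H,C)$ with $G\neq0$, this bound is approached by networks built from copies of that triple (Theorem 3). Hence no weaker condition on individual links suffices, if it is independent of the orientation and noise level of the link.

The proof measures the error of a sensor in a norm that depends on its current belief covariance. We also extend the result to the mean-square deviation (MSD), and recover the diagonal conditions of [1] as the scalar case.

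Section II describes the model and Section III recalls the algorithm. Section IV contains the convergence analysis, Section V treats localization, and Section VI concludes.

*Notations:* Vectors and matrices are all real or all complex, and "unitary" means orthogonal in the real case. We write $\|\cdot\|$ for the Euclidean and operator norms, $r(\cdot)$ for the spectral radius, and $\preceq$ for the semidefinite order. For a scalar random variable $\xi$, let $\|\xi\|_2=(\mathbb E|\xi|^2)^{1/2}$. Results of [1] are numbered as in its arXiv version.

## II. System Model

The network has sensors $1,\dots,n$ and a reference node $0$. Node $i$ has a parameter $s_i$ of dimension $d$. Sensor $i$ has a *link* $(i,j)$ to each $j$ in its neighbor set $\mathcal B_i$. Links are directed, and self-links are allowed. At time $l$, the link provides
$$
\mathbf d_{ij}^{(l)}=G_{ij}s_i-\mathbf H_{ij}^{(l)}s_j+\boldsymbol\omega_{ij}^{(l)},
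$$
where $G_{ij}$ is known and $\mathbf H_{ij}^{(l)}$ is observed. The reference node holds an estimate $s_0+w_0$.

**Assumption 1.**

1. The regressors $\mathbf H_{ij}^{(l)}$ are independent over links and time, identically distributed over time with mean $H_{ij}$, and independent of the noises and $w_0$.
2. The noise $\boldsymbol\omega_{ij}^{(l)}$ has mean zero and covariance $C_{ij}\succ0$, and $w_0$ has mean zero and covariance $P_0\succeq0$. The vector $\boldsymbol\zeta^{(l)}$ that collects $w_0$ and all noises at time $l$ is wide-sense stationary.
3. For every sensor $i$, $\sum_{j\in\mathcal B_i}G_{ij}^*G_{ij}\succ0$.

This is essentially the model of [1], whose proofs also use $C_{ij}\succ0$. It allows both fresh measurements and repeated use of a single measurement.

Let $\beta_{ij}=\beta(G_{ij},H_{ij},C_{ij})$ for $j\ne0$, with value zero if $G_{ij}=0$, and let $\beta_{i0}=0$. The gain is unchanged if $C$ is rescaled or if either end of the link changes its orthonormal frame.

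Call a link *full rank* if $G$ has full column rank. A link with $0<\beta<\infty$ is full rank. Indeed, if $Gy_0=0$ with $\|y_0\|=1$, and $H^*C^{-1}Gy_1\neq0$, then the ratio in (1) is unbounded along the directions $y_0+\varepsilon y_1$.

Consider numbers $b_{ij}\in[0,1]$ on the links, with $b_{i0}=0$. Call sensor $i$ *grounded* if
$$
\sum_{j:\,b_{ij}<1}G_{ij}^*G_{ij}\succ0 .
$$
Call the numbers *admissible* if every sensor has a directed path of full-rank links, possibly of length zero, to a grounded sensor.

**Assumption 2.** The gains $(\beta_{ij})$ are admissible.

This holds if all gains are less than one. It also holds if all gains are at most one and every sensor has a path of full-rank links to node $0$. The gain is easy to estimate and to compute.

**Proposition 1.** *Let $G$ have full column rank. Put $A=G^*C^{-1}G$, $B=G^*C^{-1}H$ and $T=A^{-1}B$, and let $\kappa$ be the condition number of $A$. Then*
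$$
\|T\|\le\beta\le\frac{\kappa+1}{2\sqrt\kappa}\,\|T\|, \tag{2}
$$
*with equality on the right if $T$ is a multiple of a unitary matrix. If $B\ne0$, then*
$$
\beta=\tfrac12\min_{t>0}\ \lambda_{\max}\!\left(A^{-1/2}(tBB^*+t^{-1}I)A^{-1/2}\right).
$$

*Proof.* The ratio in (1) is $\|T^*Ay\|/y^*Ay$. Taking $y$ to be a top left singular vector of $T$ gives the lower bound. The Kantorovich inequality [11], applied to $A^{1/2}y$, states that
$$
\max_{\|y\|=1}\frac{\|Ay\|}{y^*Ay}=\frac{\kappa+1}{2\sqrt\kappa}.
$$
This gives the upper bound and the equality case.

With $X=A^{-1/2}BB^*A^{-1/2}$ and $Y=A^{-1}$, we have $\beta^2=\max_{\|v\|=1}(v^*Xv)(v^*Yv)$. The arithmetic–geometric mean inequality gives $2\beta\le\lambda_{\max}(tX+Y/t)$ for all $t>0$. At a minimizing $t$, the form $tX-Y/t$ is not definite on the top eigenspace, since otherwise a small change of $t$ would lower the top eigenvalue. It therefore vanishes at some unit vector of that eigenspace, and this vector gives equality. ∎

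## III. The Gaussian SPAWN Algorithm

Sensor $i$ starts from a deterministic mean $\boldsymbol\mu_i^{(0)}$ and covariance $P_i^{(0)}\succ0$. The reference node always broadcasts $s_0+w_0$ and $P_0$. The updates of [1] are
$$
\Pi_{ij}^{(l)}=C_{ij}+H_{ij}P_j^{(l-1)}H_{ij}^*,\qquad
\big(P_i^{(l)}\big)^{-1}=\sum_{j\in\mathcal B_i}G_{ij}^*\big(\Pi_{ij}^{(l)}\big)^{-1}G_{ij}, \tag{3}
$$
$$
\boldsymbol\mu_i^{(l)}=P_i^{(l)}\sum_{j\in\mathcal B_i}G_{ij}^*\big(\Pi_{ij}^{(l)}\big)^{-1}\big(\mathbf d_{ij}^{(l)}+\mathbf H_{ij}^{(l)}\boldsymbol\mu_j^{(l-1)}\big).
$$
Stack the errors $\tilde{\boldsymbol\mu}_i^{(l)}=\boldsymbol\mu_i^{(l)}-s_i$ for $i\geq1$. Substituting the data model gives
$$
\tilde{\boldsymbol\mu}^{(l)}=\mathbf Q^{(l)}\tilde{\boldsymbol\mu}^{(l-1)}+\mathbf R^{(l)}\boldsymbol\zeta^{(l)}. \tag{4}
$$
The $(i,j)$ block of $\mathbf Q^{(l)}$ is $P_i^{(l)}G_{ij}^*(\Pi_{ij}^{(l)})^{-1}\mathbf H_{ij}^{(l)}$ if $j\in\mathcal B_i\setminus\{0\}$, and is zero otherwise. The matrix $\mathbf R^{(l)}$ is affine in the regressors at time $l$. With $Q^{(l)}=\mathbb E\mathbf Q^{(l)}$, independence gives
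$$
\mathbb E\tilde{\boldsymbol\mu}^{(l)}=Q^{(l)}\,\mathbb E\tilde{\boldsymbol\mu}^{(l-1)} .
$$

We say that gSPAWN *converges in mean* if $\mathbb E\tilde{\boldsymbol\mu}^{(l)}\to0$ for all parameters and initializations. The MSD is $\mathbb E\|\tilde{\boldsymbol\mu}^{(l)}\|^2$.

## IV. Convergence Analysis of gSPAWN

### A. Convergence of Covariance Matrices

The following inequality for a single link underlies all our upper bounds.

**Lemma 1.** *Let $P\succeq0$ and $\Pi=C+HPH^*$. For a unit vector $y$ with $Gy\neq0$, put*
$$
a=y^*G^*C^{-1}Gy,\quad J=y^*G^*\Pi^{-1}Gy,\quad \gamma=\frac{\|H^*C^{-1}Gy\|}{a},\quad z=H^*\Pi^{-1}Gy .
$$
*Then*
$$
z^*Pz\le\gamma J\,\|Pz\|, \tag{5}
$$
$$
J^{-1}\le a^{-1}+\gamma^2\|P\|. \tag{6}
$$

*Proof.* Let $u=\Pi^{-1}Gy$ and $q=z^*Pz$. Then $Gy=Cu+HPz$ and $J=u^*Gy=u^*Cu+q$. Multiplying the first identity by $y^*G^*C^{-1}$ gives
$$
a-J=y^*G^*C^{-1}HPz\le\gamma a\|Pz\| .
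$$
By the Cauchy–Schwarz inequality, $J^2=|u^*Gy|^2\le(u^*Cu)\,a=(J-q)a$. Hence
$$
0\le q\le J(a-J)/a .
$$
These two displays give (5). Since $\|Pz\|^2\le\|P\|q$, they also give
$$
(a-J)^2\le\gamma^2a\|P\|J(a-J),
$$
which implies (6). ∎

The next theorem provides the limits that we need. The monotonicity and contraction steps of its proof are standard; compare [1], [7], [8].

**Theorem 1.** *Suppose that Assumption 1 and at least one of the following hold:*

- *(a) Assumption 2;*
- *(b) every sensor has a path of full-rank links to node $0$;*
- *(c) there is $p>0$ with $p\ge\|P_0\|$ and $\sum_{j\in\mathcal B_i}G_{ij}^*(C_{ij}+pH_{ij}H_{ij}^*)^{-1}G_{ij}\succeq p^{-1}I$ for every $i$;*
- *(d) the covariances are bounded for some initialization.*

*Then $P_i^{(l)}$ converges geometrically to a limit $P_i^{(\infty)}\succ0$ that does not depend on the initialization. In case (c), $P_i^{(\infty)}\preceq pI$.*

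*Proof.* The map $\Phi$ defined by (3) is continuous and order preserving on tuples of positive semidefinite matrices. We first reduce (a)–(c) to (d). In case (c), the set $\{P:P_i\preceq pI\text{ for all }i\}$ is invariant under $\Phi$.

For a full-rank link $(i,j)$, inequality (6) gives
$$
\|P_i^{(l)}\|\le\|(G_{ij}^*C_{ij}^{-1}G_{ij})^{-1}\|+\beta(G_{ij},H_{ij},C_{ij})^2\,\|P_j^{(l-1)}\|. \tag{7}
$$
Case (b) follows by induction on the distance to node $0$.

In case (a), choose a bound for each sensor as follows.

- If $i$ is not grounded, use (7) for the first link of a shortest full-rank path to a grounded sensor.
- If $i$ is grounded and has a link with $0<\beta_{ij}<1$, use (7) for that link.
- Otherwise, $i$ is grounded by its links with $\beta_{ij}=0$. Each contributes a constant term to (3), because either $j=0$ or $\Pi_{ij}^{-1}G_{ij}=C_{ij}^{-1}G_{ij}$. These terms have a positive definite sum, so $\|P_i^{(l)}\|$ is bounded.

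The vector of norms thus satisfies $v^{(l)}\le c\mathbf 1+\Lambda v^{(l-1)}$. Each row of the nonnegative matrix $\Lambda$ has at most one nonzero entry. This entry is at most one, and is less than one for a grounded sensor. Following the chosen links from any sensor reaches a grounded sensor within $n-1$ steps. Hence $\|\Lambda^n\|_\infty<1$, and (d) holds.

Now assume (d). The sequence $\Phi^l(0)$ is nondecreasing and is dominated by a bounded orbit. It therefore converges to a fixed point $P^{(\infty)}\succeq\Phi(0)\succ0$. Since $C_{ij}\succ0$, there is $\theta<1$ such that $H_{ij}P_j^{(\infty)}H_{ij}^*\preceq\theta\,\Pi_{ij}^{(\infty)}$ on all links.

Suppose that $(1-c_1)P^{(\infty)}\preceq P\preceq(1+c_2)P^{(\infty)}$, where $0\le c_1\le1$ and $c_2\ge0$. Then each $\Pi_{ij}$ lies between $(1-\theta c_1)\Pi_{ij}^{(\infty)}$ and $(1+\theta c_2)\Pi_{ij}^{(\infty)}$. It follows that
$$
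(1-\theta c_1)P^{(\infty)}\preceq\Phi(P)\preceq(1+\theta c_2)P^{(\infty)}.
$$
Iterating from $c_1=1$ and a large $c_2$ proves the theorem. ∎

The hypotheses of [1, Theorem 1] imply (d), by that theorem. Whenever Theorem 1 applies, $Q^{(l)}$ tends to a limit $Q^{(\infty)}$, and convergence in mean is equivalent to $r(Q^{(\infty)})<1$. For sufficiency, use an operator norm in which $Q^{(\infty)}$ is a strict contraction; this also gives a geometric rate. For necessity, start from $P^{(0)}=P^{(\infty)}$.

### B. Convergence of Belief Means

For $P\succ0$ and a square-integrable random vector $x$, define
$$
N_P(x)=\max_{\|y\|=1}\frac{\|y^*P^{-1}x\|_2}{y^*P^{-1}y}. \tag{8}
$$
Taking $y=Pz/\|Pz\|$ shows that, for every $z\ne0$,
$$
\|z^*x\|_2\le N_P(x)\,\frac{z^*Pz}{\|Pz\|}\le N_P(x)\,\|z\|. \tag{9}
$$
On deterministic vectors, $N_P$ is thus a norm with $N_P(x)\ge\|x\|$. Equality holds when $P$ is a multiple of $I$.

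**Lemma 2.** *In the setting of Lemma 1, with $P\succ0$,*
$$
\|y^*G^*\Pi^{-1}Hx\|_2\le\gamma J\,N_P(x)\le\beta(G,H,C)\,J\,N_P(x).
$$

*Proof.* The left side is $\|z^*x\|_2$. If $z\neq0$, apply (9) and then (5). ∎

For a unit vector $y$, define the scalar weights
$$
w_{ij}^{(l)}(y)=\frac{y^*G_{ij}^*(\Pi_{ij}^{(l)})^{-1}G_{ij}y}{y^*(P_i^{(l)})^{-1}y}.
$$
By (3), they are nonnegative and sum to one over $j\in\mathcal B_i$. A weight is positive exactly when $G_{ij}y\ne0$. We write $w_{ij}$ for the weights at the fixed point.

**Lemma 3.** *Let $(b_{ij})$ be admissible. For a vector $v\ge0$, define*
$$
\Psi(v)_i=\max_{\|y\|=1}\sum_{j\in\mathcal B_i\setminus\{0\}}w_{ij}(y)\,b_{ij}\,v_j .
$$
*Then $\Psi^k(v)\to0$ as $k\to\infty$.*

*Proof.* The map $\Psi$ is monotone and positively homogeneous, and $\Psi(\mathbf 1)\le\mathbf 1$. Hence $\Psi^k(\mathbf 1)$ is nonincreasing.

If $i$ is grounded, then $\sum_{j\in\mathcal B_i}w_{ij}(y)(1-b_{ij})>0$ for every $y$. Compactness gives $\Psi(\mathbf 1)_i<1$. Similarly, if $(i,j)$ is full rank, $v\le\mathbf 1$ and $v_j<1$, then $\Psi(v)_i<1$. Induction along the paths shows that every entry of $\Psi^n(\mathbf 1)$ is less than one. The claim follows by homogeneity. ∎

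**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and let $\bar\beta=\max_{i,j}\beta_{ij}$. Then $r(Q^{(\infty)})<1$, and gSPAWN converges in mean at a geometric rate. Moreover, $r(Q^{(\infty)})\le\bar\beta$, and for all $l\geq0$,*
$$
\max_i\big\|\mathbb E\tilde{\boldsymbol\mu}_i^{(l)}\big\|\le\bar\beta^{\,l}\,\max_jN_{P_j^{(0)}}\big(\tilde{\boldsymbol\mu}_j^{(0)}\big). \tag{10}
$$
*The bound $r(Q^{(\infty)})\le\bar\beta$ holds without Assumption 2 whenever the covariances converge.*

*Proof.* Assume $\bar\beta<\infty$, as otherwise there is nothing to prove. For a deterministic vector $x=(x_1,\dots,x_n)$,
$$
y^*(P_i^{(l)})^{-1}(Q^{(l)}x)_i=\sum_{j\in\mathcal B_i\setminus\{0\}}y^*G_{ij}^*(\Pi_{ij}^{(l)})^{-1}H_{ij}x_j .
$$
Apply Lemma 2 to each term with $G_{ij}y\ne0$; the other terms vanish. Dividing by $y^*(P_i^{(l)})^{-1}y$ gives
$$
N_{P_i^{(l)}}\big((Q^{(l)}x)_i\big)\le\max_{\|y\|=1}\sum_{j\in\mathcal B_i\setminus\{0\}}w_{ij}^{(l)}(y)\,\beta_{ij}\,N_{P_j^{(l-1)}}(x_j). \tag{11}
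$$
Since the weights sum to one, iterating (11) proves (10).

At the fixed point, (11) shows that $Q^{(\infty)}$ has operator norm at most $\bar\beta$ for the norm $\max_iN_{P_i^{(\infty)}}(x_i)$. Under Assumption 2, inequality (11) and Lemma 3 give $(Q^{(\infty)})^kx\to0$ for every $x$. Hence $r(Q^{(\infty)})<1$, and convergence in mean follows. ∎

The initialization in [1] uses zero means and multiples of $I$. In that case, the right side of (10) is $\bar\beta^{\,l}\max_j\|s_j\|$. This bound does not depend on the size of the network or the noise levels.

The proof of (10) does not use convergence of the covariances. It remains valid when the links change deterministically between iterations, provided that Assumption 1(3) holds and the gains are at most $\bar\beta$ at each iteration.

A link that is not full rank may have infinite gain. Such links can be handled by a test at each sensor.

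**Proposition 2.** *Under Assumption 1 and condition (c) of Theorem 1,*
$$
r(Q^{(\infty)})\le\max_i\max_{\|y\|=1}\frac{\sum_{j\in\mathcal B_i\setminus\{0\}}\|H_{ij}^*C_{ij}^{-1}G_{ij}y\|}{\sum_{j\in\mathcal B_i}y^*G_{ij}^*(C_{ij}+pH_{ij}H_{ij}^*)^{-1}G_{ij}y}.
$$

*Proof.* In Lemma 2 we have $J\le a$, so $\gamma J\le\|H^*C^{-1}Gy\|$. Use this bound in the derivation of (11) at the fixed point. Since $P_j^{(\infty)}\preceq pI$, the displayed denominator is at most $y^*(P_i^{(\infty)})^{-1}y$. ∎

### C. Sharpness of the Link Condition

A *copy* of $(G,H,C)$ is a link $(GU,HU,\sigma C)$, with $U$ unitary and $\sigma>0$. It is the same link, rotated as a whole and used at another noise level. All copies have the same gain.

**Theorem 3.** *Let $G\ne0$ and $C\succ0$, and let $H$ be arbitrary. Consider the networks of copies of $(G,H,C)$ that satisfy Assumption 1 and in which every sensor has a path to node $0$. Over those networks whose covariances converge,*
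$$
\sup r(Q^{(\infty)})=\beta(G,H,C).
$$
*Moreover, gSPAWN converges in mean on all the networks considered if and only if $\beta(G,H,C)\le1$.*

*Proof.* Write $\beta=\beta(G,H,C)$. Theorem 2 gives the upper bound. If $\beta\le1$, then either $\beta=0$ or all links are full rank, so Assumption 2 holds. It remains to construct, for each $0<b<\beta$, a network with $r(Q^{(\infty)})>b$.

Let $A=G^*C^{-1}G$ and $B=G^*C^{-1}H$. Choose a unit vector $y$ with $Gy\ne0$ and
$$
\lambda:=\frac{\|B^*y\|}{y^*Ay}>b .
$$
If $d\ge2$, perturb $y$ so that $A$ is not a multiple of $yy^*$. With $x=B^*y/\|B^*y\|$, we have $y^*Bx=\lambda\,y^*Ay$.

Let $\Gamma$ be the finite group that fixes $y$ and acts by signed permutations on an orthonormal basis of $y^\perp$. Put $\bar A=\sum_{U\in\Gamma}UAU^*$. Then
$$
\sum_{U\in\Gamma}U=|\Gamma|\,yy^*,\qquad \bar Ay=|\Gamma|\,(y^*Ay)\,y. \tag{12}
$$
For $d\geq2$, the matrix $\bar A$ acts on $y^\perp$ as the positive scalar $|\Gamma|(\operatorname{tr}A-y^*Ay)/(d-1)$. Thus $\bar A\succ0$.

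Choose $\theta<1$ with $\theta\lambda>b$. Choose a finite set $\mathcal X$ of unit vectors whose convex hull contains the closed ball of radius $\theta$ in its interior. For each $v\in\mathcal X$, fix a unitary $R_v$ with $R_vy=v$. For each $v\in\mathcal X$ and $U\in\Gamma$, write
$$
\theta R_vUx=\sum_{v'\in\mathcal X}\pi(v,U,v')\,v',
$$
with positive coefficients that sum to one.

The sensors are the elements of $\mathcal X\times\Gamma\times\{1,\dots,M\}\times\{+,-\}$. Every sensor $(v,\cdot,\cdot,\pm)$ has a link to every sensor $(v',U,\cdot,\mp)$, given by the copy
$$
\big(G(R_vU)^*,\ H(R_vU)^*,\ C/\pi(v,U,v')\big).
$$
It also has the link $(G,H,C)$ to node $0$. For this sensor,
$$
\sum_jG_{ij}^*C_{ij}^{-1}G_{ij}=MR_v\bar AR_v^*+A .
$$

The list of link types is finite and does not depend on $M$. Therefore, condition (c) of Theorem 1 holds with $p=\max(1,\|P_0\|)$ for large $M$. Equation (3) then gives $P_i^{(\infty)}=O(1/M)$ for every sensor. Iterating from zero shows that $P_i^{(\infty)}$ depends only on the label $v$.

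Hence $Q^{(\infty)}$ preserves the space of vectors $f$ that depend only on $v$. As $M\to\infty$, its restriction to this space tends to the matrix $Q_0$ given by
$$
(Q_0f)_v=R_v\bar A^{-1}\sum_{U\in\Gamma}UB(R_vU)^*\sum_{v'\in\mathcal X}\pi(v,U,v')f_{v'} .
$$
For $f_v=v$, equation (12) yields
$$
(Q_0f)_v=\theta R_v\bar A^{-1}\sum_{U\in\Gamma}UBx=\theta\lambda\,R_vy=\theta\lambda\,v .
$$
By continuity of eigenvalues, $r(Q^{(\infty)})>b$ for large $M$. ∎

These networks have a symmetric neighbor relation and no self-links. For large $M$ and $P_0$ a multiple of $I$, they also satisfy Assumption 2 of [1], since the smallest eigenvalue of $\sum_jG_{ij}^*G_{ij}$ grows linearly in $M$.

**Corollary 1.** *Let $d\ge2$, $g\geq0$ and $\kappa\ge1$. Consider networks that satisfy Assumption 1, are connected to node $0$, and have full-rank links. Suppose that on each link, $\|T\|\le g$ and $A$ has condition number at most $\kappa$, in the notation of Proposition 1. Then gSPAWN converges in mean on all such networks if and only if*
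$$
g\le\frac{2\sqrt\kappa}{1+\kappa}.
$$

*Proof.* Sufficiency follows from (2) and Theorem 2. For necessity, apply Theorem 3 with $G=I$, $H=gI$ and $C$ of condition number $\kappa$. For this link, the upper bound in (2) is attained. ∎

### D. MSD Convergence

Suppose now that all regressors have finite second moments, and write
$$
\mathbf H_{ij}^{(l)}=\boldsymbol\xi_{ij}^{(l)}\hat H_{ij}+\boldsymbol\Delta_{ij}^{(l)},\qquad
\mathbb E\big[\boldsymbol\Delta_{ij}\boldsymbol\Delta_{ij}^*\big]\preceq\tau_{ij}C_{ij}.
$$
Here $\hat H_{ij}$ is deterministic, $\boldsymbol\xi_{ij}$ is a square-integrable scalar, and $\boldsymbol\Delta_{ij}$ has mean zero and is independent of $\boldsymbol\xi_{ij}$. The pairs $(\boldsymbol\xi,\boldsymbol\Delta)$ have the independence and stationarity properties in Assumption 1(1).

Such a representation always exists, with $\boldsymbol\xi=1$ and $\boldsymbol\Delta=\mathbf H-H$. The scalar factor gives a better bound for fading links. Put $b_{i0}=0$ and, for $j\neq0$,
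$$
b_{ij}=\mathbb E|\boldsymbol\xi_{ij}|^2\,\beta(G_{ij},\hat H_{ij},C_{ij})^2+\tau_{ij}\|P_i^{(\infty)}\|. \tag{13}
$$

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and that the numbers (13) are admissible. Then the MSD converges for every initialization.*

*Suppose further that $\bar b=\max b_{ij}<1$, that $w_0=0$, and that the noises are independent over links and time. Then*
$$
\lim_{l\to\infty}\mathbb E\|\tilde{\boldsymbol\mu}_i^{(l)}\|^2\le\frac{d\,\max_j\|P_j^{(\infty)}\|}{1-\bar b}.
$$

*Proof.* Let $\mathbf Q$ be the random matrix in (4) with the covariances replaced by their limits. Let $x$ be a square-integrable vector independent of the current pairs $(\boldsymbol\xi,\boldsymbol\Delta)$. Write $N_j=N_{P_j^{(\infty)}}$.

Fix $i$ and a unit vector $y$, and put
$$
K=(P_i^{(\infty)})^{-1},\qquad u_j=(\Pi_{ij}^{(\infty)})^{-1}G_{ij}y,\qquad J_j=u_j^*G_{ij}y .
$$
Each $\boldsymbol\Delta_{ij}$ is centered and independent of all the other variables. With sums over $\mathcal B_i\setminus\{0\}$, we therefore have
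$$
\|y^*K(\mathbf Qx)_i\|_2^2=\Big\|\sum_j\boldsymbol\xi_{ij}u_j^*\hat H_{ij}x_j\Big\|_2^2+\sum_j\|u_j^*\boldsymbol\Delta_{ij}x_j\|_2^2 .
$$

For the first sum, we claim that
$$
\|u_j^*\hat H_{ij}x_j\|_2\le\beta(G_{ij},\hat H_{ij},C_{ij})\,J_j\,N_j(x_j).
$$
If $\mathbb E\boldsymbol\xi_{ij}\ne0$, this is Lemma 2 divided by $|\mathbb E\boldsymbol\xi_{ij}|$. Otherwise $\Pi_{ij}^{(\infty)}=C_{ij}$, and the claim follows from (9) and (1).

For the second sum, conditioning on $\boldsymbol\Delta_{ij}$ and using (9) gives
$$
\|u_j^*\boldsymbol\Delta_{ij}x_j\|_2^2\le N_j(x_j)^2\,\tau_{ij}\,u_j^*C_{ij}u_j\le\tau_{ij}J_jN_j(x_j)^2 .
$$

Apply Minkowski's inequality to the first sum, divide by $(y^*Ky)^2$, and use Jensen's inequality with the weights $w_{ij}(y)$. Since $1/y^*Ky\le\|P_i^{(\infty)}\|$, we obtain
$$
N_i\big((\mathbf Qx)_i\big)^2\le\max_{\|y\|=1}\sum_jw_{ij}(y)\,b_{ij}\,N_j(x_j)^2. \tag{14}
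$$

Consider the linear map $\mathcal F(X)=\mathbb E[\mathbf QX\mathbf Q^*]$ on Hermitian matrices. By (14) and Lemma 3, $\mathcal F^k(X)\to0$ for every $X\succeq0$. Hence $r(\mathcal F)<1$. The maps $\mathcal F^{(l)}$ defined by $\mathbf Q^{(l)}$ tend to $\mathcal F$. Thus there are $c$ and $\vartheta<1$ such that
$$
\|\mathcal F^{(l)}\cdots\mathcal F^{(l-k+1)}\|\le c\,\vartheta^k\qquad(0\le k\le l).
$$

Expand (4) into an initial term, which vanishes in mean square, and the terms
$$
t_{l,k}=\mathbf Q^{(l)}\cdots\mathbf Q^{(l-k+1)}\mathbf R^{(l-k)}\boldsymbol\zeta^{(l-k)},\qquad0\le k<l .
$$
By independence, $\mathbb E\|t_{l,k}\|^2\le c'\vartheta^k$. For fixed $k$ and $k'$, the matrix $\mathbb E[t_{l,k}t_{l,k'}^*]$ converges as $l\to\infty$. This is because the deterministic coefficients converge and the random inputs are stationary. Dominated convergence now shows that $\mathbb E[\tilde{\boldsymbol\mu}^{(l)}\tilde{\boldsymbol\mu}^{(l)*}]$ converges.

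Under the further hypotheses, the noise at time $l$ is uncorrelated with $\mathbf Q^{(l)}\tilde{\boldsymbol\mu}^{(l-1)}$. In the limit, it adds at most
$$
\max_{\|y\|=1}\frac{\sum_{j\in\mathcal B_i}u_j^*C_{ij}u_j}{(y^*Ky)^2}\le\|P_i^{(\infty)}\|
$$
to the right side of (14). The quantity $N_i$ depends only on second moments, so its limiting values satisfy
$$
\max_iN_i^2\le\bar b\max_iN_i^2+\max_i\|P_i^{(\infty)}\|.
$$
Finally, (9) gives $\mathbb E\|x_i\|^2\le d\,N_i(x_i)^2$. ∎

For nonrandom regressors, $b_{ij}=\beta_{ij}^2$, so Assumption 2 alone gives MSD convergence. In general, $\|P_i^{(\infty)}\|$ in (13) can be replaced by the locally checkable bound $p$ of Theorem 1(c).

### E. Examples and Discussions

Suppose that $G_{ij}=I$ and $C_{ij}=\sigma_{ij}^2I$. Then $\beta_{ij}=\|H_{ij}\|$. Theorem 2 covers all contractions $H_{ij}$, including rotations between local frames and noncommuting projections. Proposition 1 of [1] requires these matrices to be commuting and positive semidefinite.

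For anisotropic noise, Corollary 1 gives the exact tolerance. Condition number $4$ allows $\|H_{ij}\|\le0.8$, and condition number $9$ allows $\|H_{ij}\|\le0.6$. For full-rank links, the condition $\bar\beta<1$ survives small perturbations of all the matrices.

The theorems can also be applied block by block.

**Corollary 2.** *Suppose that Assumption 1 holds. Suppose also that there are invertible matrices $S_i$ and $V_{ij}$ such that*
$$
V_{ij}G_{ij}S_i,\qquad V_{ij}H_{ij}S_j,\qquad V_{ij}C_{ij}V_{ij}^*,\qquad S_0^{-1}P_0(S_0^{-1})^*
$$
*are block diagonal, for one partition of the $d$ coordinates and matching partitions of the measurements. If the network defined by each block satisfies Assumption 2, then gSPAWN converges in mean.*

*If, in addition, $V_{ij}\mathbf H_{ij}^{(l)}S_j$ is almost surely block diagonal and each block satisfies the first hypotheses of Theorem 4, then the MSD converges.*

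*Proof.* The algorithm commutes with these changes of coordinates. From a block diagonal initialization, the covariances decouple and are bounded. By Theorem 1(d), every initialization has the same limit. Thus $Q^{(\infty)}$ is similar to a direct sum of stable matrices.

In the second case, $\mathbf Q$ is also a direct sum, so $r(\mathcal F)<1$. This is all that the proof of Theorem 4 needs for convergence. ∎

Blocks of size one give Propositions 1 and 3 of [1]. As in the Perron–Frobenius arguments there, each coordinate must be connected to the reference node. The bounds on coefficient sizes in [1, Assumption 2(iii)] are not needed.

## V. Application to Cooperative Localization in NLOS Environments

The localization model of [1] is
$$
\mathbf d_{ij}=s_i-s_j+\boldsymbol\omega_{ij},
$$
so $G_{ij}=\mathbf H_{ij}=I$. We take $P_0=0$ and assume that every sensor has a path to node $0$. The covariances then converge by Theorem 1(b).

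By Proposition 1, any anisotropy in $C_{ij}$ makes the gain exceed one. One might hope that reciprocal links, with $C_{ij}=C_{ji}$, still guarantee convergence. The unstable example in [1] does not decide this, because it has self-links and nonreciprocal covariances. The next theorem shows that reciprocity does not help.

**Theorem 5.** *Let $\mathcal C$ be a nonempty set of positive definite matrices. Consider localization networks in which each $C_{ij}$ is a positive multiple of a member of $\mathcal C$.*

1. *If some invertible $S$ makes $S^{-1}C(S^{-1})^*$ diagonal for all $C\in\mathcal C$, then gSPAWN converges in mean and its MSD converges on all these networks.*
2. *Otherwise, one of these networks has $r(Q^{(\infty)})>1$. It can be chosen to be undirected, with no self-links and with $C_{ij}=C_{ji}$.*

*Proof.* Part 1 is Corollary 2 with $S_i=S$ and $V_{ij}=S^{-1}$. Part 2 is proved in the Appendix. ∎

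This resembles the restrictions under which systems of differential equations obey a maximum principle [12]. We use no result from that theory.

In the planar non-line-of-sight (NLOS) model of [1], a single-bounce path with arrival angles $\theta$ and $\phi$ adds a positive multiple of $hh^T$ to $C_{ij}^{-1}$, where
$$
h=\Big[\sin\tfrac{\theta+\phi}{2},\ -\cos\tfrac{\theta+\phi}{2}\Big]^T .
$$
By the law of reflection, $h$ is parallel to the scatterer.

**Corollary 3.** *Suppose that all paths are single-bounce paths.*

1. *If the scatterers have two orientations, at any angle to each other, then gSPAWN converges in mean and its MSD converges.*
2. *Given three distinct orientations, choose for each pair of them a link covariance produced by that pair. Then some reciprocal network built from multiples of these covariances has $r(Q^{(\infty)})>1$.*

*Proof.* In the first case, $S=([h_1,h_2]^T)^{-1}$ satisfies Theorem 5(1).

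In the second case, the matrices $h_kh_k^T$, $k=1,2,3$, form a basis of the symmetric $2\times2$ matrices. In this basis, the three inverse covariances have coordinates $(a_1,a_2,0)$, $(0,a_3,a_4)$ and $(a_5,0,a_6)$, with all $a_k>0$. Their determinant $a_1a_3a_6+a_2a_4a_5$ is positive, so they are linearly independent. Matrices that are diagonalized by one congruence span at most two dimensions. Hence Theorem 5(2) applies. ∎

Part 1 was proved in [1] for orthogonal scatterers, and was observed numerically at other angles in [13]. Part 2 concerns the data model; we do not claim that the network fits a prescribed floor plan.

## VI. Conclusions

We have replaced the global spectral assumption in the convergence theorem for gSPAWN by a test on each link that needs no common diagonal structure. The link gain is the exact worst-case spectral radius over topologies, orientations and noise levels, and it also bounds the error at every iteration.

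This sharpness is a worst-case statement, and a particular network with larger gains may still converge. For random regressors, our mean-square condition is only sufficient. The exact mean-square threshold, and the exact mean threshold for networks of bounded degree, are not determined here.

## Appendix: Proof of Theorem 5(2)

We first construct an unstable directed averaging system, and then simulate it by gSPAWN with reciprocal links. After a common change of coordinates, we may assume that $I\in\mathcal C$.

*Step 1: a directed system.* Let $\mathcal V$ be the orthogonal complement of a maximal orthonormal set of common eigenvectors of $\mathcal C$. This space is nonzero, is invariant under $\mathcal C$, and contains no common eigenvector.

Put $M_C=(I+C^{-1})^{-1}$. For every unit vector $z\in\mathcal V$, some $M_Cz$ is not parallel to $z$, so $\|M_Cz\|+\|(I-M_C)z\|>1$. By compactness, there are a finite set $\mathcal C_0\subset\mathcal C$ and $\lambda>1$ such that
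$$
\max_{C\in\mathcal C_0}\big(\|M_Cz\|+\|(I-M_C)z\|\big)\ge\lambda^2\|z\|\qquad(z\in\mathcal V).
$$
Choose a finite set $\mathcal X$ of unit vectors in $\mathcal V$ with $\max_{x\in\mathcal X}\operatorname{Re}z^*x\ge\|z\|/\lambda$ for all $z\in\mathcal V$. Let $\mathcal Y=\mathcal C_0\times\mathcal X\times\mathcal X$, and define
$$
f(C,x,x')=M_Cx+(I-M_C)x' .
$$
On $\mathcal V$, the support function of $f(\mathcal Y)$ is at least $\lambda\|z\|$. Hence each $\lambda x$ with $x\in\mathcal X$ is a convex combination $\sum_{y\in\mathcal Y}\pi_{xy}f(y)$.

Fix $0<\nu<\lambda-1$. Form a directed graph on $\mathcal X\cup\mathcal Y\cup\{0\}$ with the following matrix weights:

- each $x\in\mathcal X$ has an arc of weight $\pi_{xy}I$ to each $y$ with $\pi_{xy}>0$, and an arc of weight $\nu I$ to node $0$;
- each $(C,x,x')\in\mathcal Y$ has an arc of weight $I$ to $x$, and an arc of weight $C^{-1}$ to $x'$.

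Define $(Lv)_a=\sum_{a\to b}W_{ab}(v_a-v_b)$, where $W_{ab}$ is the weight of the arc and $v_0=0$. Let $D$ be the block diagonal matrix equal to $I$ on $\mathcal X$ and zero on all other nodes.

The polynomial $\det(tD+L)$ is nonzero, because the $\mathcal Y$ block of $L$ is invertible. It vanishes at $t=\lambda-1-\nu>0$, with null vector $v_x=x$, $v_y=f(y)$.

*Step 2: a reciprocal network.* Replace each arc $a\to b$ with $b\ne0$ and weight $W$ by its own undirected path
$$
a=h_0,\ m_1,\ h_1,\ \dots,\ m_k,\ h_k=b .
$$
Give the edge $\{h_{r-1},m_r\}$ covariance $W^{-1}/10$, and the edge $\{m_r,h_r\}$ covariance $W^{-1}/20$. Join each $x\in\mathcal X$ to node $0$ with covariance $\nu^{-1}I$.

Call the nodes of $\mathcal X\cup\mathcal Y$ and all the $h_r$ *heavy*. Attach to each heavy node $h$ two leaves with covariance $\varepsilon_hI$, where $\varepsilon_h=\varepsilon^2$ on $\mathcal X$ and $\varepsilon_h=\varepsilon$ elsewhere. This network has the required form.

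We omit the superscript $(\infty)$, and write $J_{ab}=(C_{ab}+P_b)^{-1}$. A leaf at $h$ has covariance $\varepsilon_hI+P_h$. Therefore,
$$
P_h^{-1}=2E_h+\sum_{b\text{ not a leaf}}J_{hb},\qquad E_h=(2\varepsilon_hI+P_h)^{-1}.
$$
The sum lies between $0$ and $cI$, with $c$ independent of $\varepsilon$. Every eigenvalue $p$ of $P_h$ thus satisfies
$$
0\le\frac{2\varepsilon_h-p}{p(2\varepsilon_h+p)}\le c .
$$
It follows that $P_h/\varepsilon_h\to2I$ and $4\varepsilon_hE_h\to I$ as $\varepsilon\to0$. Consequently, $P_{m_r}\to W^{-1}/30$, and
$$
J_{m_rh_{r-1}}\to10W,\qquad J_{m_rh_r}\to20W,\qquad J_{h_{r-1}m_r}\to\tfrac{15}{2}W,\qquad J_{h_rm_r}\to12W .
$$
Let $L_k$ be the Laplacian on the non-leaf sensors with these limiting weights, including the weights $\nu I$ to node $0$.

*Step 3: eliminating the paths.* The equations $(L_kv)_{m_r}=0$ give $v_{m_r}=(v_{h_{r-1}}+2v_{h_r})/3$. After substitution, the weight from $h_{r-1}$ to $h_r$ is $5W$, and the reverse weight is $4W$. The equations at the interior heavy nodes then say that successive differences along the path have ratio $\varrho=4/5$.

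The interior values are thus uniquely determined by the endpoint values. Eliminating them leaves weight $W/(1-\varrho^k)$ from $a$ to $b$, and weight $\varrho^kW/(1-\varrho^k)$ from $b$ to $a$. The resulting Schur complement tends to $L$ as $k\to\infty$.

Up to a nonzero constant, $\det(tD+L_k)$ therefore tends to $\det(tD+L)$. By Hurwitz's theorem, we can fix $k$ so that $\det(tD+L_k)$ is a nonzero polynomial with a root in $\operatorname{Re}t>0$.

*Step 4: an unstable eigenvalue.* Put $\chi=1+\varepsilon^2t$. The equation $Q^{(\infty)}v=\chi v$ reads
$$
\sum_{b\in\mathcal B_a}J_{ab}(\chi v_a-v_b)=0\qquad\text{for every sensor }a.
$$
At a leaf of $h$, it gives $v_{\rm leaf}=v_h/\chi$. The two leaves then contribute $2(\chi-\chi^{-1})E_hv_h$ to the equation at $h$. As $\varepsilon\to0$, this coefficient tends to $tI$ for $h\in\mathcal X$, and to zero for the other heavy nodes.

The equations at the non-leaf sensors thus take the form $F_\varepsilon(t)v=0$. On every fixed disc, $F_\varepsilon$ is holomorphic for small $\varepsilon$ and converges uniformly to $tD+L_k$. By Hurwitz's theorem, $\det F_\varepsilon$ has a root with $\operatorname{Re}t>0$ for small $\varepsilon$. The corresponding $\chi$ is an eigenvalue of $Q^{(\infty)}$ with $|\chi|>1$. ∎
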